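# TD Convergence: A Norm-Free Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study temporal-difference (TD) learning with a target that is frozen for $K$ gradient steps. Asadi et al. proved convergence for every $K$ when the target force $F_\theta$ is smaller than the optimization force $F_w$, with both measured in the Euclidean norm of the parameters. Rescaling one feature can destroy this condition, even on-policy. We show that the forces may be measured in any norm or seminorm, with no change to the algorithm or its step size. For a general convex loss, $F_\theta<\frac{\sqrt3}{2}F_w$ then implies convergence for every $K$. The constant rises to $1$ as the norm approaches the Euclidean one or the loss approaches a quadratic, so the earlier theorem is a special case. In general, $\sqrt3/2\approx0.866$ cannot be replaced by $0.88$. We also treat stochastic gradients, and we exhibit a regularized on-policy problem on which TD converges with one step or with exact minimization but cycles with four steps.

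## 1 Introduction

TD learning [2] fits a value function to targets computed from an earlier copy of itself. Modern implementations hold that copy fixed for several gradient steps [3]. Asadi, Sabach, Liu, Gottesman and Fakoor [1] model this as the iteration

$$\theta^{t+1}\approx\arg\min_w H(\theta^t,w),\tag{1}$$

where the minimization is either exact or replaced by $K$ gradient steps. They isolate two quantities. The optimization force $F_w$ is the strong convexity of $H$ in $w$, and the target force $F_\theta$ is the sensitivity of $\nabla_wH$ to $\theta$. Their main result, Theorem 3, says that $F_\theta<F_w$ implies convergence for every $K$. Van der Werf et al. [5] recently obtained a stochastic counterpart.

Both results measure the forces in the Euclidean norm. The Bellman operator, however, contracts in norms on value functions, and passing from those to the Euclidean norm costs a factor that depends on the conditioning of the features. Two special cases are known to avoid this cost. Exact minimization can be analyzed in any norm [6], and a quadratic inner problem can be analyzed for every $K$ through its closed-form iterates [7]. Neither argument applies to a general loss with a general $K$.

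Our main contribution is a convergence theorem for this remaining case. The forces may be measured in any seminorm, at a cost of at most the universal factor $\sqrt3/2$. We also prove that a cost is unavoidable and that our factor is within two percent of the best possible. One consequence is a guarantee for on-policy TD with non-quadratic losses that holds for every feature matrix and every $K$.

## 2 Problem Setting

Consider a finite Markov reward process with transition matrix $P$, reward vector $R$ and discount $\gamma\in(0,1)$. Its Bellman operator is $\mathcal Tv=R+\gamma Pv$. States are weighted by a distribution $d$, and we put $D=\operatorname{diag}(d)$ and $\|v\|_D^2=v^\top Dv$. The problem is *on-policy* if $d$ is stationary for $P$. In that case $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_D$ [4]. A linear approximator has the form $\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top$.

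We write $|x|$ for the Euclidean norm on $\mathbb R^n$. The symbol $\|x\|$ denotes a nonzero seminorm that we are free to choose. Its dual is $\|g\|_*=\sup\{g^\top x:\|x\|\le1\}$, which may be infinite. The main example is the *value seminorm* $\|x\|=\|\Phi x\|_D$.

## 3 TD Learning as Iterative Optimization

Let $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be differentiable in its second argument. We analyze the two algorithms of [1].

**Algorithm 1 (exact updates).** Choose $\theta^{t+1}\in\arg\min_wH(\theta^t,w)$.

**Algorithm 2 (gradient updates).** Set $w^{t,0}=\theta^t$, compute

$$w^{t,k+1}=w^{t,k}-\alpha\nabla_wH(\theta^t,w^{t,k})\qquad(k=0,\dots,K-1),$$

and set $\theta^{t+1}=w^{t,K}$.

A *fixed-point* is a parameter $\theta^\star$ with $\nabla_wH(\theta^\star,\theta^\star)=0$. The seminorm appears only in the analysis, so neither algorithm needs to know it.

## 4 A Two-State Example

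Take two states that alternate deterministically, with zero rewards and uniform $d$. Let $\Phi=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<\gamma$. This is a tabular on-policy problem with one rescaled feature. For a smooth, strongly convex error measure $\ell$ minimized at zero,

$$H(\theta,w)=\tfrac12\ell(w_1-\gamma\epsilon\theta_2)+\tfrac12\ell(\epsilon w_2-\gamma\theta_1).$$

Algorithm 1 maps $\theta$ to $(\gamma\epsilon\theta_2,\gamma\theta_1/\epsilon)$. It can therefore stretch Euclidean distances by $\gamma/\epsilon$. The Euclidean ratio $F_\theta/F_w$ is at least this large, and the theorems of [1, 5] do not apply. In the value norm the ratio is at most $\gamma\sup\ell''/\inf\ell''$, whatever $\epsilon$ is.

One cannot simply repeat the Euclidean proof in the value norm. Take $\ell(x)=x^2/2$ and $\alpha=2$, which is the inverse of the smoothness constant. One iteration of Algorithm 2 sends the values $(0,1)$ to $(\gamma,(1-\epsilon^2)^K)$, so the value error grows when $\epsilon$ is small.

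Thus either error can increase. We will show that a combination of the two, with weights depending on $K$, decreases.

## 5 Convergence of TD with General $H$ and General Norms

We assume that there are a point $\theta^\star$ and constants $F_\theta\ge0$ and $F_w,L>0$ such that the following hold for all $\theta,w_1,w_2$.

1. **Target force.** $\|\nabla_wH(\theta,\theta^\star)\|_*\le F_\theta\|\theta-\theta^\star\|$.
2. **Optimization force.** $\big(\nabla_wH(\theta,w_1)-\nabla_wH(\theta,w_2)\big)^\top(w_1-w_2)\ge F_w\|w_1-w_2\|^2$.
3. **Smoothness** (needed only for Algorithm 2). $|\nabla_wH(\theta,w_1)-\nabla_wH(\theta,w_2)|\le L|w_1-w_2|$.

Assumption 1 makes $\theta^\star$ a fixed-point. Conversely, it holds at any fixed-point under the *two-point condition*

$$\|\nabla_wH(\theta_1,w)-\nabla_wH(\theta_2,w)\|_*\le F_\theta\|\theta_1-\theta_2\|\quad\text{for all }\theta_1,\theta_2,w,$$

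whose Euclidean version is assumed in [1].

Two numbers describe how far a problem is from the previously understood cases. The first is the distortion of the seminorm,

$$\chi=\max_{|x|=1}\|x\|\Big/\min_{|x|=1}\|x\|\in[1,\infty].$$

The second measures the departure of $H$ from a quadratic. If $\|\cdot\|^2$ is a quadratic form, let $\delta\ge0$ be the least number for which the left side of Assumption 2 is always at most $(1+\delta)F_w\|w_1-w_2\|^2$. If there is no such number, or if $\|\cdot\|^2$ is not a quadratic form, let $\delta=\infty$. Define

$$c=\max\Big\{\frac{\sqrt3}{2},\ \frac1\chi,\ 1-5\delta\Big\}.\tag{2}$$

**Theorem 1.** Let $\{\theta^t\}$ be generated by Algorithm 1, or by Algorithm 2 with any $K\ge1$ and $0<\alpha\le1/L$. If $F_\theta<cF_w$, then $\|\theta^t-\theta^\star\|\to0$. If moreover $\|\cdot\|$ is a norm, then $\theta^t\to\theta^\star$ at a linear rate. The statement becomes false if $\sqrt3/2$ is replaced by $0.88$ in (2).

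The Euclidean norm has $\chi=1$ and $c=1$, which gives Theorem 3 of [1]. For a seminorm, $H$ need not be strongly convex in the parameters.

The convergence claims follow from Propositions 2 and 3, and the last claim follows from Proposition 6. Proofs are in the appendix. Throughout, $\eta=F_\theta/F_w$.

### 5.1 Exact Optimization (Algorithm 1)

Here the argument of [1] works in any norm, as observed in [6] for performative prediction. We include it for completeness.

**Proposition 2.** Algorithm 1 satisfies $\|\theta^{t+1}-\theta^\star\|\le\eta\|\theta^t-\theta^\star\|$.

### 5.2 Inexact Optimization (Algorithm 2)

Let $\mu=F_w\min_{|x|=1}\|x\|^2$ and $\kappa=\alpha\mu$.

**Proposition 3.** Let $\eta<c$, $K\ge1$ and $0<\alpha\le1/L$. There is a seminorm $J$ such that $V(x)=|x|^2+J(x)^2$ satisfies

$$\tfrac12(1+K\kappa)|x|^2\le V(x)\le|x|^2+\alpha KF_w\|x\|^2,\tag{3}$$

and such that every iteration of Algorithm 2 satisfies

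$$V(\theta^{t+1}-\theta^\star)\le V(\theta^t-\theta^\star)-(c^2-\eta^2)\,\alpha KF_w\|\theta^t-\theta^\star\|^2.\tag{4}$$

Consequently,

$$\sum_{t\ge0}\|\theta^t-\theta^\star\|^2\le\frac1{c^2-\eta^2}\left(\frac{|\theta^0-\theta^\star|^2}{\alpha KF_w}+\|\theta^0-\theta^\star\|^2\right).\tag{5}$$

If $\|\cdot\|$ is a norm, then also

$$|\theta^t-\theta^\star|^2\le2\chi^2\sigma_K^{2t}|\theta^0-\theta^\star|^2,\qquad\sigma_K^2=1-(c^2-\eta^2)\frac{K\kappa}{1+K\kappa}.\tag{6}$$

When $K=1$, all of this holds with $c$ replaced by $1$.

The bound (5) involves neither the dimension nor a smallest eigenvalue. In the Euclidean case, (4) with the $V$ constructed in the proof is exactly the contraction in Proposition 5 of [1].

The constant $\sqrt3/2$ arises as follows. If the error $\|w^{t,K}-\theta^\star\|$ is large, then either it was large during most of the inner loop or it grew late. Both possibilities contribute to the decrease of the Euclidean distance to $\theta^\star$. Late growth contributes because gradient descent on a convex function slows down, so that motion at step $k$ enters with weight $k^2$. A discrete Hardy inequality finds the least favorable balance between the two.

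### 5.3 Stochastic Gradients

Now add noise $\xi^{t,k}$ to each gradient in Algorithm 2. Suppose that, conditionally on the past, it has mean zero and second moment at most

$$\varsigma^2\big(1+|w^{t,k}-\theta^\star|^2+|\theta^t-\theta^\star|^2\big).$$

Up to constants, this is the noise model of [5].

**Proposition 4.** Let $\|\cdot\|$ be a norm and let $\eta<c$. There are $\alpha_0,C>0$, independent of $K$, such that for all $0<\alpha\le\alpha_0$, $K\ge1$ and $t\ge0$,

$$\mathbb E|\theta^t-\theta^\star|^2\le2\chi^2\Big(\frac{1+\sigma_K^2}{2}\Big)^t|\theta^0-\theta^\star|^2+C\alpha.$$

### 5.4 Examples

Let $0<m\le\ell''\le M$, and consider

$$H(\theta,w)=\sum_sd(s)\,\ell\big(\phi(s)^\top w-y_\theta(s)\big).\tag{7}$$

The targets $y_\theta$ may be nonlinear in $\theta$. We require only that, for some $\bar\gamma>0$,

$$\|y_{\theta_1}-y_{\theta_2}\|_D\le\bar\gamma\,\|\Phi(\theta_1-\theta_2)\|_D.\tag{8}$$

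**Corollary 5.** Suppose that

$$\frac Mm<\max\Big\{\frac{\sqrt3}{2\bar\gamma},\ \frac6{5+\bar\gamma}\Big\}.$$

Then a fixed-point $\theta^\star$ exists, and $\|\Phi(\theta^t-\theta^\star)\|_D\to0$ for every $K$ and every $0<\alpha\le1/L$, whatever the rank of $\Phi$. If $\Phi^\top D\Phi\succ0$ and $\bar\gamma M/m<\sqrt3/2$, the same holds after adding to $H$ any convex regularizer $\Omega(w)$ with Lipschitz gradient.

Condition (8) holds in several standard settings.

- **On-policy TD.** Here $y_\theta=\mathcal T\Phi\theta$ and $\bar\gamma=\gamma$. For instance, take $\gamma=1/2$ and $\ell(x)=\frac12x^2+\frac12\log\cosh x$ in Section 4. Then $\gamma M/m=3/4$, and TD converges for every $\epsilon$ and $K$, although the Euclidean force ratio is unbounded.
- **On-policy $j$-step TD.** Here $y_\theta=\mathcal T^j\Phi\theta$ and $\bar\gamma=\gamma^j$. Every discount and every loss in (7) is covered once $j$ exceeds a number that does not depend on the features.
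- **Control.** Index (7) by state-action pairs and use greedy targets. By Jensen's inequality, (8) holds if $\gamma^2\,\mathbb E\max_{a'}(\phi(s',a')^\top x)^2\le\bar\gamma^2\|\Phi x\|_D^2$ for all $x$. This is a condition of the kind used by Melo et al. [16].

## 6 Two Counter Examples

In any norm, $F_\theta<F_w$ suffices both for exact updates and for $K=1$. One might expect it to suffice for the values of $K$ in between. Our first example shows that it does not, and that Theorem 1 leaves little room.

**Proposition 6.** There are an inner-product norm on $\mathbb R^3$, a $C^\infty$ function $H$ satisfying Assumptions 1–3 with $F_\theta=0.88F_w$, an integer $K$ and a starting point such that Algorithm 2 with $\alpha=1/L$ has $|\theta^t|\to\infty$.

The second example shows that the constant $1$ also fails under the stronger two-point condition, and for an actual TD problem.

**Proposition 7.** There are an on-policy problem with eight states and three linearly independent features, and a convex $\Omega$ with Lipschitz gradient, such that

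$$H(\theta,w)=\tfrac12\|\mathcal T\Phi\theta-\Phi w\|_D^2+\Omega(w)$$

has the following properties. In the value norm it satisfies the two-point condition and Assumption 2 with $F_\theta/F_w=\gamma<1$. Yet Algorithm 2 with $K=4$ and $\alpha=1/L$ has an orbit of period two.

## 7 Related Work

The framework and the two forces are due to Asadi et al. [1], and inequality (15) below is a seminorm version of their one-step estimate. Van der Werf et al. [5] handle sampling noise and inner maps that need not be gradient steps. They require the Euclidean sensitivity to the target to be smaller than the contraction slack of the inner map. Our improvement over these two works is in the convergence condition for gradient updates. We do not claim a better rate when the Euclidean condition holds.

Several papers show that a sufficiently long target period inherits the stability of exact minimization. Fellows et al. [8] do so through Jacobian bounds, and Lee [10] through switched linear systems. For linear approximation and squared loss, Wu et al. [9] write the $K$ inner steps as a preconditioner and give spectral convergence criteria for each $K$. Zhang and Zhang [15] show that reordering unequal steps can change stability. Our counter examples use a constant step $1/L$.

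D'Orazio et al. [11] work in prediction space and assume that the inner loop makes sufficient progress. The recent paper [7] treats surrogate gradient descent with linear approximation for any number of inner steps. It uses a norm that depends on that number and does not need full rank. We therefore claim no novelty for the quadratic case $\delta=0$ of Theorem 1. Our threshold $1-5\delta$ comes from perturbing that case, using the preconditioner of [9]. Convergence for any number of inner iterations is also a classical topic for linear systems [14].

The iteration (1) also appears in performative prediction [12], where freezing the target is called lazy deployment [13]. Anagnostides et al. [6] extend the contraction of exact retraining to arbitrary norms. Proposition 7 shows that the same threshold does not carry over to several gradient steps per round.

Finally, our two-point estimates and the interpolation in Proposition 7 use standard ideas from the worst-case analysis of gradient methods [17].

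## 8 Open Questions

1. Under Assumptions 1–3, the best universal constant lies in $[\sqrt3/2,\,0.88]$. Under the two-point condition, we know only that it lies in $[\sqrt3/2,\,1)$. What are the exact values?
2. Proposition 4 needs conditionally unbiased noise. Does a bound uniform in $K$ hold along a single Markov trajectory?
3. We still assume convexity in $w$. Can it be replaced by a property that trained neural networks have?

## 9 Conclusion

The comparison between the two forces need not be made in the Euclidean norm. In any seminorm, a ratio below $\sqrt3/2$ guarantees convergence for every target period, which removes the dependence of the condition on how the features are scaled. A ratio between $0.88$ and $1$ still guarantees convergence for one step and for exact minimization, but intermediate periods can then fail.

## Appendix

In Sections A.1–A.4 we translate the parameters so that $\theta^\star=0$.

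### A.1 Proof of Proposition 2

Since $\nabla_wH(\theta^t,\theta^{t+1})=0$, Assumptions 2 and 1 give

$$F_w\|\theta^{t+1}\|^2\le-\nabla_wH(\theta^t,0)^\top\theta^{t+1}\le F_\theta\|\theta^t\|\,\|\theta^{t+1}\|.\qquad\blacksquare$$

### A.2 Two auxiliary propositions

In Sections A.2–A.4 we replace $H$ by $\alpha H$ and $\|\cdot\|$ by $\sqrt{\alpha F_w}\,\|\cdot\|$. The step size and the optimization force become $1$, the target force becomes $\eta$, and $\chi$ and $\delta$ are unchanged. The symbols $\alpha,L,\mu,\kappa$ keep their original values. The gradient is now Lipschitz with constant $\alpha L\le1$, and

$$\kappa|x|^2\le\|x\|^2\le\alpha L|x|^2\le|x|^2,\qquad\|x\|^2\le\chi^2\kappa|x|^2\ \text{ if }\chi<\infty.\tag{9}$$

Fix $t$. Put $f(w)=H(\theta^t,w)-H(\theta^t,0)$ and $G(x)=x-\nabla f(x)$, and write

$$w_k=w^{t,k},\qquad g_k=\nabla f(w_k),\qquad f_k=f(w_k),\qquad z_k=\|w_k\|.$$

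Let $B(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. Integrating Assumption 2 along a segment gives $B(x,y)\ge\frac12\|x-y\|^2$. Taking $y=0$ and using Assumption 1, we get

$$2f(x)\ge\|x\|^2-2\eta z_0\|x\|\ge-\eta^2z_0^2.\tag{10}$$

**Proposition 8.** The values $f_k$ are nonincreasing. For all $x,y$ and $0\le k\le K-1$,

$$|G(x)-G(y)|^2\le|x-y|^2-\|x-y\|^2-\|G(x)-G(y)\|^2,\tag{11}$$

$$|g_k|^2\ge\|g_k\|^2+2\sum_{i=k+1}^{K-1}\|g_i\|^2,\tag{12}$$

$$2f_k-|g_k|^2\ge2f_K+2\sum_{j=k+1}^{K-1}|g_j|^2,\tag{13}$$

$$|w_k|^2-|w_{k+1}|^2\ge z_k^2+2f_k-|g_k|^2,\tag{14}$$

$$|w_{k+1}|^2\le|w_k|^2-z_k^2+\eta^2z_0^2.\tag{15}$$

*Proof.* Let $u=\nabla f(x)-\nabla f(y)$, which is the gradient of $B(\cdot,y)$ at $x$. The descent lemma gives $B(x-u,y)\le B(x,y)-\frac12|u|^2$. Since $x-u-y=G(x)-G(y)$, we obtain

$$B(x,y)\ge\tfrac12|u|^2+\tfrac12\|G(x)-G(y)\|^2.\tag{16}$$

Adding the same inequality with $x$ and $y$ exchanged yields

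$$u^\top(x-y)\ge|u|^2+\|G(x)-G(y)\|^2.$$

Assumption 2 gives $u^\top(x-y)\ge\|x-y\|^2$. Using each of these bounds once in

$$|G(x)-G(y)|^2=|x-y|^2-2u^\top(x-y)+|u|^2$$

proves (11).

Now take $x=w_k$ and $y=w_{k+1}$, so that $x-y=g_k$ and $G(x)-G(y)=g_{k+1}$. Inequality (11) becomes

$$|g_k|^2\ge|g_{k+1}|^2+\|g_k\|^2+\|g_{k+1}\|^2.$$

Backward induction from $|g_{K-1}|^2\ge\|g_{K-1}\|^2$ proves (12).

For the same pair, (16) gives $f_k-f_{k+1}-g_{k+1}^\top g_k\ge\frac12|g_k-g_{k+1}|^2$. Equivalently,

$$2(f_k-f_{k+1})\ge|g_k|^2+|g_{k+1}|^2.$$

This proves monotonicity, and summing from $k$ to $K-1$ proves (13).

Next, $|w_k|^2-|w_{k+1}|^2=2g_k^\top w_k-|g_k|^2$, and $g_k^\top w_k-f_k=B(0,w_k)\ge\frac12z_k^2$. This proves (14). Finally, (15) follows from (14), (13) and (10). $\blacksquare$

**Proposition 9 (a discrete Hardy inequality).** Let $q=\sqrt3-1$. All real numbers $z_0,\dots,z_K$ satisfy

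$$\sum_{k=0}^{K-1}\Big(z_{k+1}^2+2k^2(z_{k+1}-z_k)^2\Big)\ge qKz_K^2.$$

*Proof.* For $a,b>0$ we have $ax^2+b(y-x)^2\ge\frac{ab}{a+b}y^2$. Hence, for $k\ge1$,

$$qkz_k^2+2k^2(z_{k+1}-z_k)^2\ge\Big(qk-\frac{q^2k}{2k+q}\Big)z_{k+1}^2\ge\Big(qk-\frac{q^2}2\Big)z_{k+1}^2.$$

Since $q^2/2=1-q$, this says

$$z_{k+1}^2+2k^2(z_{k+1}-z_k)^2\ge q(k+1)z_{k+1}^2-qkz_k^2.$$

The last inequality also holds for $k=0$, because $q<1$. Summing over $k$ completes the proof. $\blacksquare$

### A.3 Proof of Proposition 3

In the normalized units, (3) and (4) read

$$\tfrac12(1+K\kappa)|x|^2\le V(x)\le|x|^2+K\|x\|^2,\qquad V(w_K)\le V(w_0)-(c^2-\eta^2)Kz_0^2.$$

For $K=1$, take $V(x)=|x|^2$. Both claims follow from $\kappa\le1$ and (15), even with $c$ replaced by $1$. For $K\ge2$, we distinguish which term attains the maximum in (2).

**Case 1: $c=\sqrt3/2$.** Insert (13) into (14) and sum over $k$:

$$|w_0|^2-|w_K|^2\ge2Kf_K+\sum_{k=0}^{K-1}z_k^2+2\sum_{j=0}^{K-1}j|g_j|^2.$$

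By (12) and the triangle inequality $\|g_i\|\ge|z_{i+1}-z_i|$,

$$\sum_{j=0}^{K-1}j|g_j|^2\ge\sum_{i=0}^{K-1}\Big(i+2\sum_{j<i}j\Big)\|g_i\|^2=\sum_{i=0}^{K-1}i^2\|g_i\|^2\ge\sum_{i=0}^{K-1}i^2(z_{i+1}-z_i)^2.$$

Proposition 9 and then (10) now give

$$
\begin{aligned}
|w_0|^2-|w_K|^2&\ge2Kf_K+qKz_K^2+z_0^2-z_K^2\\
&\ge K\big(\sqrt3\,z_K^2-2\eta z_0z_K\big)+z_0^2-z_K^2.
\end{aligned}
$$

Set $V(x)=|x|^2+(cK-1)\|x\|^2$. Using $\sqrt3=2c$ and $2\eta z_0z_K\le cz_K^2+\eta^2z_0^2/c$, we obtain

$$V(w_K)\le V(w_0)-\frac{c^2-\eta^2}{c}Kz_0^2.$$

This implies (4), since $c\le1$. The bounds (3) follow from (9) and from $(K-1)/2\le cK-1\le K$, which holds for $K\ge2$.

For the other two cases, define $p(a)=\sum_{k=0}^{K-1}(1-a)^k$ on $[0,1]$. We have $p(a)\le K$ and $ap(a)=1-(1-a)^K\le1$. Also $p(a)\ge K(1-a)^K=K(1-ap(a))$. Therefore

$$\max\{1,Ka\}\le K/p(a)\le1+Ka.\tag{17}$$

**Case 2: $c=1/\chi$.** Iterating (15) with $z_k^2\ge\kappa|w_k|^2$ gives

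$$|w_K|^2\le\big(1-\kappa p(\kappa)\big)|w_0|^2+p(\kappa)\eta^2z_0^2.$$

Set $V(x)=K|x|^2/p(\kappa)$. Since $\kappa|w_0|^2\ge c^2z_0^2$ by (9), we obtain (4). By (17), $V$ has the required form and satisfies (3).

**Case 3: $c=1-5\delta$.** Write $\|x\|^2=x^\top Ax$, where $\kappa I\preceq A\preceq I$, and put

$$\psi(x)=f(x)-\nabla f(0)^\top x-\tfrac12\|x\|^2.$$

Then $\nabla\psi(0)=0$, and the Bregman divergence of $\psi$ satisfies $0\le B_\psi(x,y)\le\frac\delta2\|x-y\|^2$. For $u=\nabla\psi(x)-\nabla\psi(y)$ and any $h$,

$$u^\top h=B_\psi(x,y)+B_\psi(x-h,x)-B_\psi(x-h,y)\le\tfrac\delta2\big(\|x-y\|^2+\|h\|^2\big).$$

Rescaling $h$ shows that

$$\|\nabla\psi(x)-\nabla\psi(y)\|_*\le\delta\|x-y\|.\tag{18}$$

Let $e_k=\nabla\psi(w_k)$, $Q=p(A)\succeq I$ and $\pi_k=Q^{-1}(I-A)^{K-1-k}$. Unrolling the recursion $w_{k+1}=(I-A)w_k-\nabla f(0)-e_k$ gives

$$Q^{-1}w_K=(Q^{-1}-A)w_0-v,\qquad v=\nabla f(0)+\sum_{k=0}^{K-1}\pi_ke_k.\tag{19}$$

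We next bound $\|v\|_*$. On each eigenspace of $A$, the weights $\pi_k$ are nonnegative, are nondecreasing in $k$, and sum to one. Hence $\Pi_k=\pi_0+\dots+\pi_k$ has eigenvalues in $[0,(k+1)/K]$. It is symmetric and commutes with $A$, so it multiplies $\|\cdot\|$ and $\|\cdot\|_*$ by at most $(k+1)/K$. Summation by parts gives

$$\sum_{k=0}^{K-1}\pi_ke_k=e_{K-1}-\sum_{k=0}^{K-2}\Pi_k(e_{k+1}-e_k).$$

Apply (18), and then the Cauchy–Schwarz inequality with $\sum_{k=0}^{K-2}(k+1)/K^2\le\frac12$. This yields

$$\|v\|_*\le\eta z_0+\delta z_{K-1}+\delta\Big(\tfrac12\sum_{k=0}^{K-1}(k+1)\|g_k\|^2\Big)^{1/2}.$$

We have $2f_0\le(1+\delta+2\eta)z_0^2$ and $\eta+\delta\le1$, so $2f_0+\eta^2z_0^2\le4z_0^2$. By (10) and $f_k\le f_0$, it follows that $(z_k-\eta z_0)^2\le4z_0^2$, and thus $z_k\le3z_0$. By (12), (13) and (10),

$$\sum_{k=0}^{K-1}(k+1)\|g_k\|^2\le\sum_{j=0}^{K-1}|g_j|^2\le2(f_0-f_K)\le4z_0^2.$$

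Hence $\|v\|_*\le(\eta+(3+\sqrt2)\delta)z_0\le(\eta+5\delta)z_0$.

The matrix $N=Q^{-1}-A$ is positive semidefinite by (17). Multiplying (19) by $2w_K^\top$ gives

$$2w_K^\top Q^{-1}w_K\le w_K^\top Nw_K+w_0^\top Nw_0+z_K^2+\|v\|_*^2.$$

With $V(x)=Kx^\top Q^{-1}x$, this implies

$$V(w_K)\le V(w_0)-K\big(1-(\eta+5\delta)^2\big)z_0^2.$$

Since $1-(\eta+5\delta)^2=(c-\eta)(1+\eta+5\delta)\ge c^2-\eta^2$, we obtain (4). Applying (17) to the eigenvalues of $A$ shows that $V$ has the required form and satisfies (3).

**Consequences.** Summing (4) over $t$ gives (5). If $\|\cdot\|$ is a norm, then $V(x)\le(\kappa^{-1}+K)\|x\|^2$, so (4) gives $V(w_K)\le\sigma_K^2V(w_0)$. Moreover $V(x)\le\chi^2(1+K\kappa)|x|^2$. Together with the lower bound in (3), this proves (6). $\blacksquare$

### A.4 Proof of Proposition 4

Put $\varepsilon=c^2-\eta^2$, and assume $\alpha\le1/L$ and $4\alpha\varsigma^2\le\mu$. Condition on the past up to $\theta^t=w_0$. Let $\hat w_k$ be the noisy inner iterates, let $w_k$ be the noiseless ones from the same start, and set $\Delta_k=\hat w_k-w_k$.

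By (15) and (9), $|w_{k+1}|^2\le(1-\kappa)|w_k|^2+\kappa\chi^2|w_0|^2$. Hence $|w_k|\le\chi|w_0|$ for all $k$. By (11) and the noise assumption,

$$\mathbb E|\Delta_{k+1}|^2\le(1-\kappa+2\alpha^2\varsigma^2)\,\mathbb E|\Delta_k|^2+3\alpha^2\varsigma^2\chi^2(1+|w_0|^2).$$

The first coefficient is at most $1-\kappa/2$. Therefore

$$b^2:=\max_{k\le K}\mathbb E|\Delta_k|^2\le3\varsigma^2\chi^2(1+|w_0|^2)\min\{K\alpha^2,\,2\alpha/\mu\}.\tag{20}$$

The noise has mean zero, so $\mathbb E\Delta_K=-\sum_{k<K}\mathbb E[\nabla f(\hat w_k)-\nabla f(w_k)]$. This gives $|\mathbb E\Delta_K|\le\alpha LKb$. Also $J(x)^2\le\alpha LK|x|^2$ by (3) and (9). Expanding the Euclidean part of $V$ and using the triangle inequality for $J$, we get

$$\mathbb EV(\hat w_K)\le V(w_K)+4\alpha LK\chi|w_0|\,b+(1+\alpha LK)b^2.$$

Now use $4L\chi|w_0|b\le\frac{\varepsilon\mu}4|w_0|^2+\frac{16L^2\chi^2}{\varepsilon\mu}b^2$. Bound $b^2$ by the first entry of the minimum in (20), and $\alpha Kb^2$ by the second. For a constant $C_1$ independent of $K$ and $\alpha$, this gives

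$$\mathbb EV(\hat w_K)\le V(w_K)+\tfrac\varepsilon4K\kappa|w_0|^2+C_1K\alpha^2(1+|w_0|^2).$$

Suppose in addition that $C_1\alpha\le\varepsilon\mu/4$. Then (4) and $\kappa|w_0|^2\le z_0^2$ give

$$\mathbb EV(\hat w_K)\le V(w_0)-\tfrac\varepsilon2Kz_0^2+C_1K\alpha^2\le\frac{1+\sigma_K^2}2V(w_0)+C_1K\alpha^2.$$

When we iterate over $t$, the additive terms sum to at most $2C_1\alpha(1+K\kappa)/(\varepsilon\mu)$. Dividing by $\frac12(1+K\kappa)$ proves the claim with $C=4C_1/(\varepsilon\mu)$. $\blacksquare$

### A.5 Proof of Corollary 5

Use the value seminorm. The bounds on $\ell''$ give Assumption 2 with $F_w=m$, Assumption 3 with $L=M\lambda_{\max}(\Phi^\top D\Phi)$, and $\delta\le M/m-1$. By the Cauchy–Schwarz inequality and (8),

$$\big(\nabla_wH(\theta_1,w)-\nabla_wH(\theta_2,w)\big)^\top x\le M\bar\gamma\,\|\theta_1-\theta_2\|\,\|x\|.$$

So the two-point condition holds with $\eta=\bar\gamma M/m$. The hypothesis says that $\eta<\max\{\sqrt3/2,\,6-5M/m\}$, and hence $\eta<c$.

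By (7) and (8), $H$ depends on each argument only modulo the kernel of the seminorm. On the quotient space, $H(\theta,\cdot)$ is strongly convex and has a unique minimizer. The argument of A.1, applied to two targets, shows that this minimizer is an $\eta$-Lipschitz function of $\theta$. Banach's theorem supplies $\theta^\star$, and Proposition 3 applies.

Adding a convex $\Omega$ preserves Assumption 2 and the two-point condition, and it increases $L$ by at most the Lipschitz constant of $\nabla\Omega$. When $\Phi^\top D\Phi\succ0$ no quotient is needed, and the same argument applies with $c\ge\sqrt3/2$. $\blacksquare$

### A.6 Proof of Proposition 6

We construct one inner loop that ends at a rotated and enlarged copy of its starting point, and then repeat it.

**The inner loss.** Write $w=(r,y,x)$ and $\zeta(w)=y+100x$. Fix

$$\tau=\ln12<2.485,\qquad\beta=0.8798,\qquad\lambda=0.1902,\qquad\epsilon=10^{-4}.$$

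Let $h$ be a $C^\infty$ convex function with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[\epsilon,\infty)$. For a large integer $K$, put $L=K/\tau$ and define

$$\|w\|^2=\zeta(w)^2+\frac{|w|^2}K,\qquad f(w)=\frac{r^2}{2K}+\frac{y^2}2+\frac{Lx^2}2+\lambda h(\epsilon r-y)-\beta\zeta(w).$$

The $(r,y)$ block of the Hessian is bounded independently of $K$, so $\nabla f$ is $L$-Lipschitz for large $K$. Also $\|\nabla f(0)\|_*\le\beta$. For $L\ge1$, the Cauchy–Schwarz inequality gives

$$\|w\|^2\le\Big(1+\frac{10^4}L+\frac1K\Big)\Big(\frac{r^2}K+y^2+Lx^2\Big).$$

Thus $f$ satisfies Assumption 2 with $F_w=(1+10^4/L+1/K)^{-1}$, which tends to $1$ as $K\to\infty$.

**One inner loop.** Start at $a(u)=(r_0,\,0.23,\,u)$, where $r_0=10^4+2$ and $0\le u\le0.01$. As long as $h'=1$, steps of size $1/L$ give

$$y_k=1.07-0.84\Big(1-\frac\tau K\Big)^k,\qquad r_{k+1}=r_k-\frac\tau K\Big(\frac{r_k}K+\lambda\epsilon\Big),\qquad x_k=\frac{100\beta}L\quad(k\ge1).$$

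As $K\to\infty$, these formulas give $w_K\to(r_0-\tau\lambda\epsilon,\,1,\,0)$. The quantity $\epsilon r_k-y_k$ decreases in $k$, and its last value tends to $2\epsilon-\tau\lambda\epsilon^2>\epsilon$. So for large $K$ we have $h'=1$ throughout, the formulas are valid, and $w_K$ does not depend on $u$.

Uniformly in $u$,

$$|w_K|^2-|a(u)|^2\to0.9471-u^2-2\tau\lambda\epsilon r_0+(\tau\lambda\epsilon)^2.$$

Since $2\tau\lambda\epsilon r_0<0.9455$, the limit lies in $(0.001,\,0.95)$. Hence, for large $K$, the ratio $\rho(u)=|w_K|/|a(u)|$ lies in $(1,\,1+10^{-8})$.

The continuous function $\rho(u)\zeta(a(u))$ is below $0.24$ at $u=0$ and above $1.23$ at $u=0.01$, while $\zeta(w_K)\to1$. Choose $u$ at which it equals $\zeta(w_K)$, and write $a=a(u)$ and $\rho=\rho(u)$.

The vectors $\rho a$ and $w_K$ have the same length and the same value of $\zeta$. Therefore $w_K=\rho Ua$ for a rotation $U$ about the axis $(0,1,100)$, and $U$ preserves both norms. Since $\|a\|\ge\zeta(w_K)/\rho$, we can fix $K$ so large that also $\beta<0.88F_w\|a\|$.

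**The function $H$.** For $t\ge0$, let

$$a_t=\rho^tU^ta,\qquad f^{(t)}(w)=\rho^{2t}f(\rho^{-t}U^{-t}w).$$

Each $f^{(t)}$ has the same constants $F_w$ and $L$ as $f$, and $K$ gradient steps on it lead from $a_t$ to $a_{t+1}$. Moreover,

$$\|\nabla f^{(t)}(0)\|_*\le\rho^t\beta<0.88F_w\|a_t\|.$$

Choose disjoint balls of radius at most one around the points $a_t$, so small that $\rho^t\beta\le0.88F_w\|\theta\|$ on the $t$-th ball. Let $\varphi_t$ be a smooth function with values in $[0,1]$, supported in that ball, with $\varphi_t(a_t)=1$. Define

$$H(\theta,w)=\sum_t\varphi_t(\theta)f^{(t)}(w)+\Big(1-\sum_t\varphi_t(\theta)\Big)\frac L2|w|^2.$$

The sums are locally finite, so $H$ is smooth. Because $F_w\|w\|^2\le L|w|^2$, each $H(\theta,\cdot)$ is a convex combination of functions satisfying Assumptions 2 and 3. Assumption 1 holds with $\theta^\star=0$ and $F_\theta=0.88F_w$ by the choice of the balls. Starting from $\theta^0=a$, Algorithm 2 produces $\theta^t=a_t$, and $|a_t|=\rho^t|a|\to\infty$. $\blacksquare$

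### A.7 Proof of Proposition 7

We use the following standard facts [18, Chapter 6]. For a finite convex function $\Psi$, the Moreau envelope

$$u\mapsto\min_x\big\{\Psi(x)+\tfrac12|x-u|^2\big\}$$

is convex. Its gradient is $u-\operatorname{prox}(u)$, where $\operatorname{prox}(u)$ is the minimizer, and this gradient is $1$-Lipschitz. Moreover, $\operatorname{prox}(u)=x$ exactly when $u-x\in\partial\Psi(x)$.

**The problem.** We will choose $\Lambda$ large and then $\nu>0$ small. Let $\mathbf e=(0,0,1)$ and

$$A=\operatorname{diag}(\nu,\nu,1-\nu),\qquad W=I-A,\qquad\gamma=\frac1{(1-\nu)(1+\nu+\nu\Lambda^{-2})}.$$

The denominator is $1+\nu\Lambda^{-2}-O(\nu^2)$, so $\gamma<1$ for small $\nu$.

The states are $s\in\{\pm1\}^3$. A transition flips $s_3$ and redraws $s_1$ and $s_2$ uniformly. Rewards are zero, $d$ is uniform and hence stationary, and $\phi(s)=A^{1/2}s$. Then

$$\Phi^\top D\Phi=A,\qquad\Phi^\top DP\Phi=-(1-\nu)\mathbf e\mathbf e^\top.$$

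Let $\Omega(w)$ be the Moreau envelope of an even convex function $\Psi$, specified below, evaluated at $W^{1/2}w$. Then

$$\nabla_wH(\theta,w)=w-W^{1/2}\operatorname{prox}(W^{1/2}w)+\gamma(1-\nu)\theta_3\,\mathbf e.$$

The curvature of $H(\theta,\cdot)$ lies between $A$ and $A+W=I$. So $L=1$, and in the value norm $F_w=1$ and the two-point condition holds with $F_\theta=\gamma$. Since $\operatorname{prox}$ is odd, $\theta^\star=0$. In the variables $u_k=W^{1/2}w^{t,k}$, the inner loop reads

$$u_{k+1}=W\operatorname{prox}(u_k)-\gamma(1-\nu)(u_0)_3\,\mathbf e.\tag{21}$$

**The orbit.** Consider the following data, where $v_0=-v_4$.

| $j$ | $v_j$ | $g_j=v_{j-1}-v_j$ | $\Psi_j$ | $b_j$ |
|---|---|---|---|---|
| 1 | $(-9,7)$ | $(22,-8)$ | $32$ | $400$ |
| 2 | $(-13,4)$ | $(4,3)$ | $6$ | $400$ |
| 3 | $(-13,2)$ | $(0,2)$ | $1.5$ | $-1$ |
| 4 | $(-13,1)$ | $(0,1)$ | $0$ | $400$ |

For $j=1,\dots,4$, put $x_j=(v_j,\ \Lambda-b_j/\Lambda)$, and put $x_0=-x_4$. For $j=1,\dots,4$, put $u_j=Wx_{j-1}+\Lambda\mathbf e$, and put $u_0=-u_4$. Since $(u_4)_3=\Lambda(1+\nu+\nu\Lambda^{-2})$, we have $-\gamma(1-\nu)(u_0)_3=\Lambda$.

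Suppose that $\operatorname{prox}(u_j)=x_j$ for $j=1,\dots,4$. By oddness this also holds for $j=0$. Then (21) leads from $u_0$ to $u_4=-u_0\ne0$, and by symmetry the next inner loop leads back. It remains to construct such a $\Psi$.

**The regularizer.** Let $s_j=u_j-x_j$ and define the even convex function

$$\Psi(x)=\max_{1\le j\le4,\ \pm}\big\{\Psi_j+s_j^\top(\pm x-x_j)\big\}.$$

We have $s_i\in\partial\Psi(x_i)$ for every $i$, as required, provided that

$$\Psi_i-\Psi_j-s_j^\top(\pm x_i-x_j)\ge0\quad\text{for all }i,j\text{ and both signs}.\tag{22}$$

For $i=j$ with the plus sign this is an identity. We check that all the other inequalities are strict when $\nu=0$ and $\Lambda\to\infty$. At $\nu=0$ we have $s_j=(g_j,\,b_j/\Lambda)$.

With the plus sign, the left side of (22) tends to $E_{ij}=\Psi_i-\Psi_j-g_j^\top(v_i-v_j)$, where

$$E=\begin{pmatrix}0&1&20.5&26\\38&0&0.5&3\\17.5&1.5&0&0.5\\8&3&0.5&0\end{pmatrix}.$$

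All off-diagonal entries are positive.

With the minus sign, the left side tends to $E_{ij}+2(g_j^\top v_i+b_j)$. This is positive because $g_3^\top v_i\ge2$ for every $i$, and $g_j^\top v_i\ge-318$ for every $i$ and $j$.

We may therefore fix $\Lambda$ so large that these inequalities are strict at $\nu=0$. By continuity they persist for small $\nu>0$, and for such $\nu$ we also have $\gamma<1$. $\blacksquare$
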